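# A Cubed Geometric Sum Simplifies the Capacity Theorem for Quantum-Inspired Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-qubit data re-uploading circuits can serve as learnable activations in Kolmogorov-Arnold networks. Jiang, Huang, Chen and Goan showed that, with geometric preprocessing weights, the frequencies accessible to such a circuit span a space that approximates a smooth periodic function to accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ repetitions. Their proof expands the circuit over pairs of paths and quotes Jackson's theorem in the $C^m$ norm. We give a shorter proof of the whole theorem that also proves the Jackson estimate, with an explicit constant. The main simplification is to give up positivity of the approximation kernel and use the cube of a geometric sum. This kernel is normalized by a triangular number, and its first moment is bounded in one line.

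## 1 Introduction

Quantum machine learning models are often studied through their Fourier spectra. In a data re-uploading circuit [Pérez-Salinas et al., 2020], the encoding gates decide which frequencies can occur, and the trainable gates set their coefficients [Schuld et al., 2021; Caro et al., 2021]. Rescaling the input geometrically from one encoding gate to the next makes the frequency set exponentially large [Shin et al., 2023; Holzer and Turkalj, 2024].

Kolmogorov-Arnold networks (KANs) place a learnable univariate function on every edge [Liu et al., 2024]. Jiang et al. [2025] take this function to be the output of a weighted single-qubit re-uploading circuit. They call the activation DARUAN and the network QKAN. Their main theorem, Theorem 2.2 of the revised version, describes the accessible spectrum and bounds the approximation error of its linear span.

That theorem has an algebraic part and an analytic part. The original proof handles the algebra by diagonalizing the generator and summing over pairs of multi-indices, first without weights and then with them. For the analysis, which is the harder part, it cites a Jackson-type estimate.

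In this work we prove both parts from scratch. The Jackson estimate comes from the identity $(1-z)(1+z+\dots+z^n)=1-z^{n+1}$, applied to a complex-valued kernel. All three spectra in the theorem come from one statement about subset sums. The complete argument is in Appendices A.1 and A.2, and it uses no result of Jiang et al. and no approximation theorem.

## 2 Results

### 2.1 The activation and its spectrum

Fix a Pauli matrix $\sigma$, an observable $\mathcal M$, a depth $r\ge1$, and arbitrary single-qubit unitaries $W^{(1)},\dots,W^{(r+1)}$. Put $S(t)=e^{-it\sigma/2}$. For weights $\boldsymbol\omega=(w_1,\dots,w_r)\in(0,\infty)^r$, define

$$
U_{\boldsymbol\omega}(x)=W^{(r+1)}S(w_rx)W^{(r)}\cdots S(w_1x)W^{(1)},\qquad
f_B(x)=\langle0|U_{\boldsymbol\omega}^\dagger(x)\,\mathcal M\,U_{\boldsymbol\omega}(x)|0\rangle .
$$

The unweighted output $f_A$ is the case $w_1=\dots=w_r=1$.

For a finite set $\Omega\subset\mathbb R$, let $\mathcal T(\Omega)$ be the complex span of the functions $e^{i\nu x}$ with $\nu\in\Omega$. Write $\mathcal T_K=\mathcal T(\{-K,\dots,K\})$ and

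$$
\Omega_A(r)=\{-r,\dots,r\},\qquad
\Omega_B(\boldsymbol\omega)=\Big\{\sum_{\ell=1}^r m_\ell w_\ell:\ m_\ell\in\{-1,0,1\}\Big\}.
$$

The formal bandwidth $K_{\rm form}$ is the largest modulus of an element of $\Omega_B$. The filled bandwidth $K_{\rm fill}$ is the largest integer $K\ge0$ with $\{-K,\dots,K\}\subseteq\Omega_B$.

As in Jiang et al., the target $f$ has a $C^{k+1}$ periodic extension, and frequencies are normalized so that the period is $2\pi$. We identify $f$ with this extension and set

$$
\|g\|_{C^m}=\max_{0\le j\le m}\|g^{(j)}\|_\infty,\qquad
E_m(f,\Omega)=\inf_{p\in\mathcal T(\Omega)}\|f-p\|_{C^m}.
$$

Suprema are taken over $\mathbb R$, so the upper bounds below hold on every input domain.

### 2.2 Theoretical analysis

We state the analytic estimate first and then the capacity theorem.

**Theorem 2.1 (Jackson estimate in the $C^m$ norm).** *Let $0\le m\le k$ be integers and put $s=k+1-m$. For every $2\pi$-periodic $f\in C^{k+1}$ and every integer $K\ge1$, there is $p\in\mathcal T_K$ with*

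$$
\|f-p\|_{C^m}\le\Big(\frac{4\pi}{K}\Big)^{s}\|f\|_{C^{k+1}} .
$$

Appendix A.1 contains the proof.

**Remark 2.1 (Why the cube).** Let $D=1+z+\dots+z^n$ with $z=e^{it}$. Direct convolution with the Fejér kernel, a multiple of $|D|^2$, loses a logarithm. Jackson [1912] used $|D|^4$, which keeps the kernel positive. The error estimate, however, needs only mean one and a small first absolute moment, and three factors of $D$ suffice for this. One factor absorbs the weight $1-z$. The other two form $|D|^2$, whose mean is $n+1$.

**Theorem 2.2 (Accessible spectrum and approximation capacity; Jiang et al., 2025).** *Let $f,k,m,s$ be as in Theorem 2.1. Fix any positive constant $C_f\ge(4\pi)^s\|f\|_{C^{k+1}}$ and put $C_f'=2^sC_f$. The following hold for every $r\ge1$ and every choice of the unitaries.*

**(a) Unweighted spectrum.** *We have $f_A\in\mathcal T(\Omega_A(r))$ and $|\Omega_A(r)\setminus\{0\}|=2r$.*

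**(b) Weighted spectrum.** *For every $\boldsymbol\omega\in(0,\infty)^r$,*

$$
f_B\in\mathcal T(\Omega_B),\qquad 2\le|\Omega_B\setminus\{0\}|\le3^r-1,\qquad K_{\rm form}=\sum_{\ell=1}^r w_\ell .
$$

**(c) Approximation benchmark.** *For every integer $K\ge1$,*

$$
\inf_{p\in\mathcal T_K}\|f-p\|_{C^m}\le C_fK^{-s}.
$$

*Hence $E_m(f,\Omega_A(r))\le C_fr^{-s}$, and $E_m(f,\Omega_B)\le C_fK_{\rm fill}^{-s}$ whenever $K_{\rm fill}\ge1$.*

**(d) Geometric weights.** *If $w_\ell=2^{\ell-1}$, then $\Omega_B=\{-(2^r-1),\dots,2^r-1\}$. Thus $K_{\rm fill}=K_{\rm form}=2^r-1$ and*

$$
E_m(f,\Omega_B)\le C_f(2^r-1)^{-s}\le C_f'\,2^{-rs}.
$$

*For $0<\varepsilon<C_f'$, the least depth at which the last bound is at most $\varepsilon$ is*

$$
r=\Big\lceil\frac{\log_2(C_f'/\varepsilon)}{s}\Big\rceil=\Theta\Big(\log\frac1\varepsilon\Big)\qquad(\varepsilon\to0).
$$

*A Fourier-series activation with independent coefficients needs $M=\Theta(\varepsilon^{-1/s})$ modes to bring the benchmark $C_fK^{-s}$ down to $\varepsilon$.*

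Appendix A.2 contains the proof.

**Remark 2.2 (Scope of Theorem 2.2).** This is the full statement of Jiang et al., with the constants made explicit. As in their work, parts (c) and (d) concern the span of the accessible modes. They do not assert that the coupled circuit parameters realize the approximant. A particular circuit may also use only part of its accessible spectrum. For example, the output is constant if $\sigma=\sigma_z$ and every $W^{(\ell)}=I$.

The mode count in (d) refers to the benchmark. The next statement is not needed for Theorem 2.2, but it shows that the same count is necessary for the true worst-case error.

**Proposition 2.3 (Sharpness of the benchmark).** *Let $X$ be a closed interval of length $L\in(0,2\pi)$, let $K\ge1$, and put $N=\lceil(2K+2)\pi/L\rceil$. The function $h(x)=N^{-(k+1)}\cos Nx$ has $\|h\|_{C^{k+1}}=1$, and every $p\in\mathcal T_K$ satisfies*

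$$
\sup_X|h^{(m)}-p^{(m)}|\ge N^{-s}.
$$

Appendix A.3 contains the proof, which is the classical alternation argument.

## 3 Discussion

Any self-contained proof of Theorem 2.2 must prove Jackson's estimate, since that estimate is the first assertion of (c). The natural comparison is therefore with the known short proofs of it.

| Route | Work needed to control the kernel |
|---|---|
| Fourth-power kernel [Jackson, 1912; DeVore and Lorentz, 1993] | Bounds on a quotient of sines, a split or rescaled moment integral, and a separate normalizing integral |
| Fejér-Korovkin kernel [Rivlin, 1969] | Sine-weighted coefficients, a trigonometric summation identity, and Cauchy-Schwarz |
| Band-limited smoothing [Shapiro, 1969] | A smooth cutoff, Fourier inversion on $\mathbb R$, decay estimates, and vanishing moments |
| Phase estimation [Drucker and de Wolf, 2011] | A tail bound and a median-of-three analysis |
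| Cubed geometric sum (Appendix A.1) | Counting the solutions of $a+b+c=n$, and the one-line bound (A.1) |

The same cubed kernel serves every order of smoothness and every derivative. By comparison, the treatment of quantum neural networks by Neufeld et al. [2025] uses a kernel whose power grows with the smoothness. What we give up is positivity and the best constant, neither of which Theorem 2.2 needs. Shah et al. [2026] determine the sharp leading constants for the first two kernels in the table.

Several ingredients are borrowed. Using powers of the geometric sum as kernels is Jackson's idea, and kernels that are not positive appear already in the work of de la Vallée Poussin and Favard. Iterating the error operator to gain higher order is the classical Boolean-sum device; see, for example, Wang and Cao [2014]. Our contribution is the off-center cube $z^{-n}D^3$ and the resulting moment computation. We have not seen this computation elsewhere, although in so old a subject it may have been noticed before.

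The algebraic step is a compression of a known argument. Counting degrees in the amplitudes is the polynomial method of Beals et al. [2001]. The description of the spectrum as a difference set is that of Schuld et al. [2021], and Sen and Mukherjee [2026] give a version with projectors for identical encoders. Removing a global phase turns the amplitude frequencies into subset sums of the weights. This eliminates four steps of the proof of Jiang et al.: the change of basis, the formulas for the path coefficients, the second expansion for the weighted circuit, and the signed binary representation.

## 4 Methods

We write $z=e^{it}$ and $\mathbb E[u]=\frac1{2\pi}\int_{-\pi}^{\pi}u(t)\,dt$. Apart from basic calculus, the proof uses two elementary facts.

**Orthogonality.** We have $\mathbb E[z^a]=0$ for every nonzero integer $a$. So the mean of a trigonometric polynomial is its constant term, and $\mathbb E\big[|1+z+\dots+z^n|^2\big]=n+1$.

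**Arc and chord.** For $|t|\le\pi$, concavity of the sine gives $|1-z|=2\sin(|t|/2)\ge2|t|/\pi$. Hence, for $g\in C^1$,

$$
|g(x)-g(x-t)|\le\frac\pi2\,|1-z|\,\|g'\|_\infty. \tag{4.1}
$$

## A Supplementary Theoretical Background

### A.1 Proof of Theorem 2.1

Put $n=\lfloor K/2\rfloor$ and

$$
D=1+z+\dots+z^n,\qquad F(t)=\frac{2\,z^{-n}D^3}{(n+1)(n+2)}.
$$

The frequencies of $F$ lie between $-n$ and $2n$, so $F\in\mathcal T_K$. The equation $a+b+c=n$ has $(n+1)(n+2)/2$ solutions in $\{0,\dots,n\}^3$, so $\mathbb E[F]=1$. Since $|(1-z)D|=|1-z^{n+1}|\le2$,

$$
\mathbb E\big[|1-z|\,|F|\big]\le\frac{4\,\mathbb E\big[|D|^2\big]}{(n+1)(n+2)}=\frac4{n+2}\le\frac8K. \tag{A.1}
$$

For a continuous $2\pi$-periodic function $g$, define

$$
Rg(x)=\mathbb E\big[(g(x)-g(x-t))F(t)\big]=g(x)-\mathbb E\big[g(t)F(x-t)\big].
$$

The second expression shows that $g-Rg\in\mathcal T_K$. For $g\in C^1$, the first expression, together with (4.1) and (A.1), gives

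$$
(Rg)'=R(g'),\qquad \|Rg\|_\infty\le\frac{4\pi}K\|g'\|_\infty. \tag{A.2}
$$

Each application of $R$ changes a function by an element of $\mathcal T_K$, so $p=f-R^sf$ lies in $\mathcal T_K$. For $0\le j\le m$ we have $j+s\le k+1$, and applying (A.2) $s$ times gives

$$
\|(f-p)^{(j)}\|_\infty=\|R^sf^{(j)}\|_\infty\le\Big(\frac{4\pi}K\Big)^s\|f^{(j+s)}\|_\infty\le\Big(\frac{4\pi}K\Big)^s\|f\|_{C^{k+1}}.
$$

If $f$ is real, then $\operatorname{Re}p\in\mathcal T_K$ satisfies the same bound. ∎

### A.2 Proof of Theorem 2.2

**Spectra.** Because $\sigma^2=I$,

$$
S(t)=e^{-it/2}\Big(\frac{I+\sigma}2+e^{it}\,\frac{I-\sigma}2\Big).
$$

The scalar phase cancels in $f_B$, so we drop it. The $\ell$-th encoding gate then adds $0$ or $w_\ell$ to each frequency of the state, while the constant matrices $W^{(\ell)}$ add nothing. The final state therefore has its frequencies in the set $\Sigma$ of subset sums of $w_1,\dots,w_r$, and its adjoint has its frequencies in $-\Sigma$. Since $\{0,1\}-\{0,1\}=\{-1,0,1\}$,

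$$
f_B\in\mathcal T(\Sigma-\Sigma),\qquad \Sigma-\Sigma=\Omega_B.
$$

The set $\Omega_B$ has at most $3^r$ elements, contains $0$ and $\pm w_1$, and has extreme elements $\pm\sum_\ell w_\ell$. This proves (b). Unit weights give $\Sigma=\{0,\dots,r\}$, which proves (a). The weights $2^{\ell-1}$ give $\Sigma=\{0,\dots,2^r-1\}$, which yields the spectrum and both bandwidths in (d).

**Rates.** By Theorem 2.1, $E_m(f,\Omega)\le C_fK^{-s}$ whenever $\Omega\supseteq\{-K,\dots,K\}$ and $K\ge1$. This proves all of (c). With $K=2^r-1\ge2^{r-1}$, it also proves the error bounds in (d). Finally,

$$
C_f'2^{-rs}\le\varepsilon\iff r\ge\frac{\log_2(C_f'/\varepsilon)}s,
\qquad
C_fK^{-s}\le\varepsilon\iff K\ge(C_f/\varepsilon)^{1/s}.
$$

The first equivalence gives the stated depth. Since $\mathcal T_K$ has $2K+1$ modes, the second gives $M=2\lceil(C_f/\varepsilon)^{1/s}\rceil+1=\Theta(\varepsilon^{-1/s})$. ∎

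### A.3 Proof of Proposition 2.3

We have $\|h^{(j)}\|_\infty=N^{j-k-1}$, so $\|h\|_{C^{k+1}}=1$. The derivative $h^{(m)}$ takes the values $\pm N^{-s}$ alternately at points spaced $\pi/N$ apart, and $X$ contains at least $2K+2$ of these points.

Suppose that $|h^{(m)}-p^{(m)}|<N^{-s}$ on $X$. Then $q=\operatorname{Re}p^{(m)}\in\mathcal T_K$ alternates strictly in sign at those points. So $q$ is nonzero and has $2K+1$ distinct zeros in an interval shorter than $2\pi$. This is impossible, because $e^{iKx}q(x)$ is a polynomial of degree at most $2K$ in $e^{ix}$. ∎
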